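# A Sharp Trade-Off Between Data Precision and Certified Accuracy for Primal-Dual Solutions of Conic Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A conic linear program is a problem of the form

$$\text{minimize } c^Tx \quad\text{subject to}\quad b-Ax\in C_Y,\ \ x\in C_X,$$

with closed convex cones $C_X$, $C_Y$ and data $d=(A,b,c)$. Suppose that $(b,c)$ is known only to within $\delta$ in the $L_1$ norm. We want a point that is guaranteed to be close, in the $L_\infty$ norm, to a primal-dual optimal pair of the true instance. We compare efficient algorithms with an ideal procedure of unlimited computing power. The efficient algorithm may make an error $\lambda$ times larger, and may ask for data $\mu$ times more precise.

We prove that the boundary of what can be achieved is the hyperbola

$$(\lambda-1)(\mu-1)=2 .$$

For linear programs with rational data there is a polynomial-time algorithm on and above this curve. Below it there is none, unless P = NP. Strictly above the curve there is an algorithm for arbitrary closed convex cones that uses polynomially many real operations and projections onto the cones. No Slater condition, nondegeneracy, uniqueness or strict complementarity is assumed. When $A$ is also uncertain, it suffices to increase the precision by a further factor of the order of one plus the size of the solutions.

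The algorithms rest on two kinds of results. The first approximates the ideal accuracy by the value of one convex program, with constants independent of the cones and the dimension. The second provides an inscribed ball that lets the ellipsoid algorithm treat this program without reference to any condition measure.

**AMS Subject Classification:** 90C25, 90C31, 90C60

**Keywords:** Approximate Data, Conic Programming, Conditioning, Error Analysis, Hardness of Approximation

## 1 Introduction

We study the solution, from approximate data, of the dual pair of programs

$$
\begin{array}{llll}
CP: & \text{minimize } c^Tx & \text{s.t. } b-Ax\in C_Y, & x\in C_X,\\
CD: & \text{maximize } -b^Ty & \text{s.t. } c+A^Ty\in C_X^*, & y\in C_Y^*.
\end{array}\tag{1.1}
$$

Here $C_X\subset R^n$ and $C_Y\subset R^m$ are closed convex cones, known exactly, and a star denotes the dual cone. Linear, second-order and semidefinite programs all have this form. Put $N=m+n$.

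A *solution* of the instance $d=(A,b,c)$ is a pair $z=(x,y)$ of feasible points with equal objective values. The set of solutions is denoted $Z_d$, and it may be empty. We write $B(\bar z,\epsilon)$ for the closed ball with center $\bar z$ and radius $\epsilon$.

If the data is approximate, we know only that the true instance belongs to some set $\mathcal N$.

**Definition 1.1** *The point $\bar z$ **serves** $\mathcal N$ to accuracy $\epsilon$ if every $d'\in\mathcal N$ has a solution in $B(\bar z,\epsilon)$. The ball $B(\bar z,\epsilon)$ **encloses** $\mathcal N$ if $\emptyset\ne Z_{d'}\subset B(\bar z,\epsilon)$ for every $d'\in\mathcal N$.*

Unless stated otherwise, solutions are measured in the $L_\infty$ norm and the vector $(b,c)$ in the $L_1$ norm. We call these the *standard norms*. Let $\mathcal N(d,\delta)$ be the set of instances obtained from $d$ by changing $(b,c)$ by at most $\delta$, and define

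$$\omega(d,\delta)=\inf\{\epsilon \mid \text{some point serves } \mathcal N(d,\delta) \text{ to accuracy } \epsilon\}. \tag{1.2}$$

No procedure, whatever its running time, can guarantee an error below $\omega(d,\delta)$. Solving the instance $d$ produces a natural candidate for $\bar z$. The difficulty is to certify how accurate the candidate is.

**Definition 1.2** *Let $\lambda,\mu\ge1$. A **$(\lambda,\mu)$-algorithm** receives $d$, $\delta>0$ and $\epsilon>0$. It either declines to answer or returns a point that serves $\mathcal N(d,\delta)$ to accuracy $\lambda\epsilon$. It may not decline if some point serves $\mathcal N(d,\mu\delta)$ to accuracy $\epsilon$.*

The ideal procedure has $\lambda=\mu=1$. In general, $\log_2\mu$ is the number of additional bits of data that the algorithm needs.

The first purpose of this paper is to show that constant values of $\lambda$ and $\mu$ are attainable for all cones and all dimensions. In fact, every pair with $(\lambda-1)(\mu-1)>2$ is attainable. The second purpose is to show that the constant 2 is exact, already for linear programming, unless P = NP. For example, with one additional bit of data a linear program can be solved in polynomial time with three times the ideal error, and it is NP-hard to guarantee any smaller factor.

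This way of evaluating algorithms is due to Renegar [17]. He asked for "fully efficient" algorithms, which are economical both in running time and in data precision. Renegar, Vera [21] and Filipowski [9] constructed such algorithms for linear inequalities and linear programs, with losses that are allowed to grow with the dimensions.

Freund and Vera [10] turned to general cones. They approximated the distance to ill-posedness of a conic feasibility system by optimal values of mathematical programs. They observed that, under $L_\infty$ norms, two of these split into $2m$ or $2n$ convex programs, and they named fully efficient algorithms as a goal. We carry their approach from feasibility to optimal solutions.

Known bounds on the error of an optimal solution of a conic program typically depend on regularity. They use nondegeneracy or strict complementarity [7], [15], second-order conditions [6], or the singularity degree [20]. Jansson [13] computes rigorous bounds on the optimal value. Obstacles to computing and verifying solutions from inexact input are studied in [2], and NP-hardness results for interval data appear in [16]. We know of no earlier efficiently computable bound on the solution error that is near-optimal for every conic program, and of no earlier determination of the trade-off between $\lambda$ and $\mu$.

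Our characterization changes one entry of the data at a time. It can be viewed as a form of the "100 percent rule" of linear programming [4] that survives changes of basis and applies to curved cones. Its proof is short, and makes quantitative the classical monotonicity arguments of Minty [14] and Rockafellar [18]. The matching lower bound uses the PCP theorem.

The results have four limitations:

- They concern the pair $(x,y)$. We make no optimality claim when only $x$ is wanted.
- The exact threshold is proved for the standard norms. Other norms receive upper bounds only.
- We do not prove that the additional factor for errors in $A$ is necessary.
- For general cones we count real operations and projections, and not bit operations.

Section 2 fixes notation and proves a localization lemma. Section 3 gives the characterization of $\omega$ and shows that its constants cannot be improved in polynomial time unless P = NP. Section 4 gives the inscribed ball. Section 5 combines these into the main theorems. Two auxiliary facts about polytopes are in the Appendix.

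## 2 Preliminaries and Further Notation

Let $K=C_X\times C_Y^*$, so that $K^*=C_X^*\times C_Y$. Given $d$, define

$$g=(c,b),\qquad Sz=(A^Ty,\,-Ax),\qquad F_d(z)=g+Sz .$$

The map $S$ is skew-symmetric. Hence $F_d(z)^Tz=g^Tz$, which is the duality gap, and

$$F_d(z)^T(z-w)=F_d(w)^T(z-w)\quad\text{for all } z,w. \tag{2.1}$$

The solution set is the closed convex set

$$Z_d=\{z\in K\mid F_d(z)\in K^*,\ g^Tz=0\}.$$

Since $K$ is a cone, a point $z\in K$ lies in $Z_d$ if and only if

$$F_d(z)^T(w-z)\ge0\quad\text{for all } w\in K. \tag{2.2}$$

In Lemma 2.1 and Theorems 3.1 and 3.2, $\|\cdot\|$ may be any norm on $R^N$. The vector $g$ is measured in the dual norm $\|\cdot\|_*$, and $\|S\|=\max\{\|Sz\|_*\mid \|z\|\le1\}$. To allow errors in all of the data, we set

$$\mathcal N^+(d,\delta)=\{d'\mid \|S'-S\|\le\delta,\ \|g'-g\|_*\le\delta\}.$$

For $u\in R^N$, let $d[u]$ be the instance in which $g$ is replaced by $g-u$.

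Fix a finite subset $V$ of the dual unit ball and a number $\beta>0$ such that

$$\max_{v\in V}v^Tz\ \ge\ \beta\|z\|\quad\text{for all } z. \tag{2.3}$$

For the standard norms we always take $V=\{\pm e_1,\dots,\pm e_N\}$ and $\beta=1$. For the Euclidean norm the same set gives $\beta=N^{-1/2}$. The constant $\beta$ plays a role like that of its namesake in [10], but it does not depend on the cones.

The following lemma obtains both the existence and the location of solutions from finitely many test points.

**Lemma 2.1** *Let $d'$ be any instance, and let $W\subset K$ be finite. Suppose that the set*

$$\mathcal T=\{z\in K\mid F_{d'}(w)^T(z-w)\le0\ \text{ for all } w\in W\}$$

*is bounded. Then $\emptyset\ne Z_{d'}\subset\mathcal T$.*

**Proof:** The inclusion follows from (2.1) and (2.2).

For existence, let $B$ be a ball that contains $\mathcal T\cup W\cup\{0\}$ in its interior. The Hartman–Stampacchia theorem [12] states that a variational inequality with a continuous map on a nonempty compact convex set has a solution. So there is $z\in K\cap B$ with $F_{d'}(z)^T(w-z)\ge0$ for all $w\in K\cap B$.

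By (2.1), $z\in\mathcal T$, and therefore $z$ is interior to $B$. For any $w\in K$, the point $z+t(w-z)$ lies in $K\cap B$ for small $t>0$. Thus (2.2) holds for $d'$. ∎

## 3 Characterization Results for $\omega(d,\delta)$

### 3.1 Characterization by a convex program

The definition of $\omega(d,r)$ involves a continuum of instances, and the union of their solution sets need not be convex. Suppose that we keep only the instances $d[rv]$ with $v\in V$. Under the standard norms, each of these changes a single entry of $b$ or $c$. The best accuracy with which they can be served is the value of the convex program

$P_\pi(d,r)$:

$$
\begin{array}{rll}
\pi(d,r)= & \underset{\bar z,\ t,\ (w^v)}{\text{infimum}} & t\\
& \text{s.t.} & w^v\in K\\
&& F_d(w^v)-rv\in K^*\\
&& (g-rv)^Tw^v=0\\
&& \|w^v-\bar z\|\le t\qquad(v\in V).
\end{array}\tag{3.1}
$$

The discarded instances can have solutions that are farther from $\bar z$. The next theorem bounds how much farther.

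**Theorem 3.1** *Let $r>0$ and $0\le\theta<\beta$. For all closed convex cones and all data $d$,*

$$\frac{\beta-\theta}{1+\theta}\ \omega(d,\theta r)\ \le\ \pi(d,r)\ \le\ \omega(d,r).$$

*Moreover, if $(\bar z,t,(w^v))$ is feasible for (3.1), then $B\big(\bar z,\frac{1+\theta}{\beta-\theta}\,t\big)$ encloses $\mathcal N(d,\theta r)$.*

**Remark 3.1** Put $\mu=1/\theta$ and $\lambda=(1+\theta)/(\beta-\theta)$. For the standard norms this is exactly the curve $(\lambda-1)(\mu-1)=2$. For Euclidean norms one may take $\mu=2\sqrt N$ and $\lambda=2\sqrt N+1$.

For computation we need a version that tolerates inexact solutions of (3.1) and errors in $A$.

**Definition 3.1** *An **$(r,\epsilon,\tau)$-certificate** for $d$ with center $\bar z$ is a family of pairs $(w^v,s^v)\in K\times K^*$, $v\in V$, such that*

$$\|w^v-\bar z\|\le\epsilon,\qquad \|F_d(w^v)-rv-s^v\|_*\le\tau r,\qquad (s^v)^Tw^v\le\tau r\epsilon .$$

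**Theorem 3.2** *Suppose that $d$ has an $(r,\epsilon,\tau)$-certificate with center $\bar z$, and that $\theta+\tau<\beta$. Let $d'$ be any instance satisfying*

$$\|F_{d'}(w^v)-F_d(w^v)\|_*\le\theta r\quad\text{for all } v\in V. \tag{3.2}$$

*Then*

$$\emptyset\ne Z_{d'}\subset B\Big(\bar z,\ \frac{1+\theta+2\tau}{\beta-\theta-\tau}\,\epsilon\Big).$$

*Condition (3.2) holds on $\mathcal N(d,\delta)$ if $\delta\le\theta r$. It holds on $\mathcal N^+(d,\delta)$ if $\delta(1+\max_v\|w^v\|)\le\theta r$.*

From here on we use the standard norms. One consequence of Theorem 3.2 is that the order of stability of a solution can be read off along $2N$ rays, however degenerate the program may be.

**Corollary 3.1** *Let $z^*\in Z_d$ and $C,p>0$. Suppose that, for all small $r>0$ and all $v\in V$, the instance $d[rv]$ has a solution within $Cr^p$ of $z^*$. Then for all small $\delta>0$:*

*(i) the ball $B\big(z^*,\,3C(4+2\|z^*\|)^p\delta^p\big)$ encloses $\mathcal N^+(d,\delta)$;*

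*(ii) if $p=1$, the ball $B\big(z^*,\,(3+2\sqrt2)C\delta\big)$ encloses $\mathcal N(d,\delta)$.*

The size of the solutions enters these statements when $A$ is uncertain. It can be removed at the price of a stronger measure of error, and this can be done for any pattern of uncertain entries. Let $E$ be a set of positions in $A$, and define

$$D(z,z')=\max\Big\{\|z-z'\|,\ \max_{(i,j)\in E}|y_ix'_j-y'_ix_j|\Big\}.$$

Let $\mathcal E$ be the set of data arrays with exactly one nonzero entry, equal to $\pm1$ and located in $b$, in $c$, or at a position of $E$.

**Theorem 3.3** *Let $r>0$, $\theta\ge0$ and $\theta+2\epsilon(1+\theta)<1$. Suppose that for every $\Delta\in\mathcal E$ the instance $d-r\Delta$ has a solution $w^\Delta$ with $D(w^\Delta,\bar z)\le\epsilon$. Let $d'$ differ from $d$ only in $b$, $c$ and $E$, with absolute changes summing to at most $\theta r$. Then $Z_{d'}\ne\emptyset$, and every $z\in Z_{d'}$ satisfies*

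$$D(z,\bar z)\le\frac{1+\theta}{1-\theta-2\epsilon(1+\theta)}\ \epsilon .$$

For a given $\bar z$, the hypothesis consists of $2(N+|E|)$ convex feasibility problems. As $\epsilon\to0$, the factor tends to the one in Theorem 3.1.

We now prove these results, beginning with Theorem 3.2.

**Proof of Theorem 3.2:** Apply Lemma 2.1 with $W=\{w^v\mid v\in V\}$. Let $z\in\mathcal T$ and put $T=\|z-\bar z\|$. By (2.3) there is $v\in V$ with $v^T(z-\bar z)\ge\beta T$. Write $w=w^v$ and $s=s^v$. Then

$$F_{d'}(w)=rv+s+f,\qquad\text{where } \|f\|_*\le(\theta+\tau)r .$$

Since $s^Tz\ge0$, the three terms satisfy

$$v^T(z-w)\ge\beta T-\epsilon,\qquad s^T(z-w)\ge-\tau r\epsilon,\qquad f^T(z-w)\ge-(\theta+\tau)r(T+\epsilon).$$

Because $F_{d'}(w)^T(z-w)\le0$, we obtain

$$(\beta-\theta-\tau)\,T\le(1+\theta+2\tau)\,\epsilon .$$

So $\mathcal T$ lies in the stated ball, and Lemma 2.1 gives the conclusion. The last two assertions follow from $F_{d'}(w)-F_d(w)=(g'-g)+(S'-S)w$. ∎

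**Proof of Theorem 3.1:** Each $d[rv]$ belongs to $\mathcal N(d,r)$, so $\pi(d,r)\le\omega(d,r)$. A feasible point of (3.1) gives an $(r,t,0)$-certificate with $s^v=F_d(w^v)-rv$. Theorem 3.2 then gives the enclosure, which implies the left inequality. ∎

**Proof of Corollary 3.1:** The hypothesis supplies $(r,Cr^p,0)$-certificates centered at $z^*$. For small $r$ they satisfy $\|w^v\|\le\|z^*\|+1$.

For (i), apply Theorem 3.2 with $r=(4+2\|z^*\|)\delta$ and $\theta=1/2$. For (ii), take $r=(1+\sqrt2)\delta$ and $\theta=\sqrt2-1$, so that $(1+\theta)/(1-\theta)=1+\sqrt2$. ∎

**Proof of Theorem 3.3:** Put $\phi_\Delta(z,w)=F_\Delta(w)^T(z-w)$. Direct evaluation gives $D(z,w)=\max_{\Delta\in\mathcal E}\phi_\Delta(z,w)$. If $S_\Delta$ is the linear part of $F_\Delta$, then skew-symmetry gives

$$\phi_\Delta(z,w)=\phi_\Delta(z,\bar z)-\phi_\Delta(w,\bar z)+\big(S_\Delta(w-\bar z)\big)^T(z-\bar z). \tag{3.3}$$

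The last term is at most $2\|w-\bar z\|\,\|z-\bar z\|$ in absolute value.

Apply Lemma 2.1 with $W=\{w^\Delta\mid\Delta\in\mathcal E\}$. Let $z\in\mathcal T$ and $T=D(z,\bar z)$. Choose $\Delta$ with $\phi_\Delta(z,\bar z)=T$, and put $w=w^\Delta$. By (3.3),

$$\phi_\Delta(z,w)\ge T-\epsilon-2\epsilon T,\qquad D(z,w)\le T+\epsilon+2\epsilon T .$$

Since $w$ solves $d-r\Delta$, (2.2) gives $F_d(w)^T(z-w)\ge r\phi_\Delta(z,w)$. Also, $d'-d$ lies in $\theta r$ times the convex hull of $\mathcal E$. Hence

$$0\ge F_{d'}(w)^T(z-w)\ge r(T-\epsilon-2\epsilon T)-\theta r(T+\epsilon+2\epsilon T).$$

This is the stated bound on $T$. As $\|z-\bar z\|\le T$, the set $\mathcal T$ is bounded, and Lemma 2.1 applies. ∎

### 3.2 Sharpness of the characterization

Program (3.1) inspects only $2N$ instances, so one might expect a more elaborate method to do better. The following theorem shows that, in polynomial time, none does unless P = NP.

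**Theorem 3.4** *Fix $\lambda,\mu\ge1$ with $(\lambda-1)(\mu-1)<2$. There is a polynomial-time construction that assigns to each Boolean formula a rational instance $d$, with $C_X=R^n_+$ and $C_Y=\{0\}$, and rational numbers $\delta,\epsilon>0$, such that:*

*(i) if the formula is unsatisfiable, then $B(0,\epsilon)$ encloses $\mathcal N^+(d,\mu\delta)$;*

*(ii) if the formula is satisfiable, then $\omega(d,\delta)>\lambda\epsilon$.*

The dual feasible region will approximate the convex hull of a "near" piece and a "far" piece. Moving to the far piece carries a fixed cost. A perturbation of size $\mu\delta$ concentrated on a few entries gains slightly too little to pay this cost. A perturbation of size $\delta$ does pay it if it is spread evenly over the entries that encode a satisfying assignment.

**Proof of Theorem 3.4:** *Step 1: constants.* By continuity there are rationals $\eta\in(0,1)$, $R$ and $U$ with

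$$R>\lambda(1+\eta)+\eta,\qquad U\ge\mu(1+\eta),\qquad (R-1)(U-1)<2 .$$

Define $\sigma\in(0,1)$ by

$$3\sigma=2-(R-1)(U-1)=(R+1)-(R-1)U. \tag{3.4}$$

Choose rationals $\gamma,\chi\in(0,1)$ with

$$(R+1)\sqrt{U\gamma}\le\sigma,\qquad \chi\Big(\frac R\sigma+\frac1\eta\Big)\le\frac\eta2 . \tag{3.5}$$

These numbers depend only on $\lambda$ and $\mu$. Set $\delta=\epsilon=1+\eta$.

Proposition A.1 converts the formula into a nonempty polytope $Q\subset[0,1]^k$ and a positive integer $\ell$. If the formula is satisfiable, $Q$ contains a 0–1 vector with $\ell$ ones. Otherwise $\sum_i\xi_i^2\le\gamma\ell$ for all $\xi\in Q$.

*Step 2: the two pieces.* We use the standard description of the convex hull of a union [1]. Let $\mathcal P$ be the polytope of points $p=(a,q)$, where $a=(a_0,\dots,a_k)$ and $q=(t,\zeta,\xi)$, defined by

$$
\begin{gathered}
0\le t\le1,\qquad \zeta\in[0,1-t]^k,\qquad \xi\in tQ,\\
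|a_0|\le1+(R-1)t,\qquad a_i=-1+2\zeta_i+(R+1)\xi_i\quad(1\le i\le k).
\end{gathered}
$$

The condition $\xi\in tQ$ is linear, being obtained by multiplying the right-hand sides in the description of $Q$ by $t$. On $\mathcal P$ we have

$$\|a\|_\infty\le1+(R-1)t\le R,\qquad \|q\|_\infty\le1. \tag{3.6}$$

Below, sums over $i$ run from 1 to $k$. For $u=(u_0,\dots,u_k)$ define

$$h(p)=\frac2\ell\sum_i\zeta_i+(R+1-\sigma)t,\qquad J_u(p)=u^Ta-h(p).$$

The maxima of $J_u$ on the pieces $t=0$ and $t=1$ are

$$
\begin{aligned}
J^0&=|u_0|-\sum_iu_i+2\sum_i(u_i-1/\ell)_+,\\
J^1&=R|u_0|-\sum_iu_i+(R+1)\max_{\xi\in Q}\sum_iu_i\xi_i-(R+1-\sigma).
\end{aligned}
$$

Maximizing over $\zeta$ and $\xi$ with $t$ fixed shows that every $p\in\mathcal P$ satisfies

$$J_u(p)\le(1-t)J^0+tJ^1-\big[\,|u_0|(1+(R-1)t)-u_0a_0\,\big]. \tag{3.7}$$

The bracket is nonnegative, so $\max_{\mathcal P}J_u=\max\{J^0,J^1\}$. Call $p\in\mathcal P$ *nearly optimal* if $J_u(p)\ge\max_{\mathcal P}J_u-\chi$.

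*Step 3: the unsatisfiable case.* Let $\|u\|_1\le U$ and $\xi\in Q$, and put $\hat u_i=\min\{(u_i)_+,1/\ell\}$. Then $\sum_i\hat u_i^2\le U/\ell$. Using $0\le\xi_i\le1$ and the Cauchy–Schwarz inequality,

$$\sum_iu_i\xi_i\ \le\ \sum_i(u_i-1/\ell)_++\sum_i\hat u_i\xi_i\ \le\ \sum_i(u_i-1/\ell)_++\sqrt{U\gamma}.$$

Therefore, by (3.4) and (3.5),

$$
\begin{aligned}
J^1-J^0&\le(R-1)\Big(|u_0|+\sum_i(u_i-1/\ell)_+\Big)+(R+1)\sqrt{U\gamma}-(R+1)+\sigma\\
&\le(R-1)U-(R+1)+2\sigma\ =\ -\sigma .
\end{aligned}
$$

By (3.7), a nearly optimal point has $t\le\chi/\sigma$. By (3.5) and (3.6), it satisfies

$$\|a\|_\infty\le1+\eta/2. \tag{3.8}$$

*Step 4: the satisfiable case.* Let $\xi^*\in Q$ be a 0–1 vector with $\ell$ ones. Consider the two vectors $u^\pm=(\pm\eta,\ \xi^*/\ell)$, each of which has $L_1$ norm $\delta$. For either of them, $(u_i-1/\ell)_+=0$ for $i\ge1$ and $\sum_iu_i\xi_i^*=1$. Hence $J^1-J^0\ge\sigma$.

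By (3.7), a nearly optimal point for $u^\pm$ has $1-t\le\chi/\sigma$ and $\eta\,(1+(R-1)t\mp a_0)\le\chi$. By (3.5), it satisfies

$$\pm a_0\ge R-\eta/2. \tag{3.9}$$

*Step 5: the linear program.* It remains to make $q$ and the primal variables small, and to make the constraints insensitive to perturbation.

Write $\mathcal P=\{p\mid Gp\le f\}$, and let $H$ be the constant given by Proposition A.2. Put

$$\Gamma=U+2k+R+1,\qquad \kappa=\min\Big\{\frac\eta2,\frac{\chi}{3\Gamma}\Big\},$$

$$\nu=U(1+R)+\Gamma(2R+1),\qquad \Lambda=\frac{H(2\nu+U)}{\kappa}.$$

The dual variable is $y=(a,\kappa q)$, so that $\|y\|_\infty\le\|p\|_\infty$. With $\mathbf 1$ the vector of ones, define $d$ by the identities

$$b^Ty=h(p),\qquad c+A^Ty=\Lambda(f-Gp)+\nu\mathbf 1 .$$

This instance is computable in polynomial time.

Let $d'\in\mathcal N^+(d,U)$. Each dual constraint of $d'$ differs from the corresponding constraint of $d$ by at most $U(1+\|p\|_\infty)$. By (3.6), every point of $\mathcal P$ is dual feasible for $d'$, with all slacks at least $\Gamma(2R+1)$.

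Conversely, let $p$ be dual feasible for $d'$, and let $e$ be its $L_\infty$ distance from $\mathcal P$. Then $\|p\|_\infty\le R+e$, so $p$ violates $Gp\le f$ by at most $(2\nu+Ue)/\Lambda$. Proposition A.2 gives

$$e\le\kappa\,\frac{2\nu+Ue}{2\nu+U}\le\kappa\max\{1,e\}.$$

Since $\kappa<1$, it follows that $e\le\kappa$. The dual feasible region of $d'$ is thus nonempty and bounded, and linear programming duality gives $Z_{d'}\ne\emptyset$.

Write $b'=b-(u,u')$, where $\|u\|_1+\|u'\|_1\le U$. The dual objective of $d'$ is

$$J'(p)=J_u(p)+\kappa(u')^Tq .$$

It is $\Gamma$-Lipschitz in the $L_\infty$ norm, and on $\mathcal P$ it differs from $J_u$ by at most $\kappa U$.

Let $(x,y)\in Z_{d'}$, let $p$ correspond to $y$, and choose $\hat p\in\mathcal P$ within $\kappa$ of $p$. Then

$$J_u(\hat p)\ge J'(p)-\kappa\Gamma-\kappa U\ge\max_{\mathcal P}J_u-\kappa\Gamma-2\kappa U\ge\max_{\mathcal P}J_u-\chi .$$

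So $p$ is within $\kappa\le\eta/2$ of a nearly optimal point for $u$.

To bound $x$, let $\hat y$ correspond to $\hat p$. Since $x\ge0$, $A'x=b'$ and $(c')^Tx=J'(p)$,

$$\Gamma(2R+1)\|x\|_1\le x^T\big(c'+(A')^T\hat y\big)=J'(p)-J'(\hat p)\le\kappa\Gamma .$$

Thus $\|x\|_\infty\le1$. Also $\|\kappa q\|_\infty\le\kappa(1+\kappa)\le1$.

*Step 6: conclusion.* Suppose that the formula is unsatisfiable. Then (3.8) and Step 5 give $\|(x,y)\|_\infty\le1+\eta=\epsilon$ for every solution of every $d'\in\mathcal N^+(d,U)$. As $U\ge\mu\delta$, this proves (i).

Suppose that the formula is satisfiable. The two instances with $b'=b-(u^\pm,0)$ lie in $\mathcal N(d,\delta)$. By (3.9) and Step 5, all solutions of the first have $a_0\ge R-\eta$, and all solutions of the second have $a_0\le-(R-\eta)$. Hence $\omega(d,\delta)\ge R-\eta>\lambda\epsilon$, which is (ii). ∎

**Remark 3.2** Replacing $A$ by $A/t$, with $0<t\le1$, multiplies all solutions by $t$. Statements (i) and (ii) then hold with $t\epsilon$ in place of $\epsilon$. So the lower bound persists for arbitrarily small solutions, where errors in $A$ have a negligible effect in Theorem 3.2.

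## 4 Bounds on Radii of Containing and Contained Balls

For curved cones we cannot expect to solve (3.1) exactly, and its feasible region typically has no interior. The ellipsoid algorithm needs a known outer ball and a target set that contains a ball that is not too small. This section supplies both, with radii that involve no condition measure.

We start with the outer ball. A point that serves a whole neighborhood of instances cannot be very large.

**Lemma 4.1** *If $z^0$ serves $\mathcal N(d,r)$ to accuracy $\epsilon$, then $\|z^0\|\le\epsilon\,(1+\|g\|_*/r)$.*

**Proof:** Choose $v\in V$ with $v^Tz^0=\|z^0\|$. Let $w^\pm\in B(z^0,\epsilon)$ be solutions of $d[\pm rv]$. Their duality gaps vanish, so $g^Tw^\pm=\pm r\,v^Tw^\pm$. Subtracting,

$$2\epsilon\|g\|_*\ \ge\ g^T(w^+-w^-)\ =\ r\,v^T(w^++w^-)\ \ge\ 2r(\|z^0\|-\epsilon).\qquad∎$$

We assume that Euclidean projections onto $C_X$ and $C_Y$ are available. The identity $\Pi_{C^*}(u)=u+\Pi_C(-u)$ then gives the projections onto $K$ and $K^*$. Real operations include square roots and comparisons.

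**Lemma 4.2** *There is a procedure with input $d$, $r>0$, $M\ge\epsilon>0$ and $\tau\in(0,1)$ that has the following properties.*

*(i) It either reports failure or returns an $(r,(1+\tau)\epsilon,\tau)$-certificate with $\|w^v\|\le(1+\tau)M$ for all $v$.*

*(ii) It does not fail if some $z^0$ with $\|z^0\|+\epsilon\le M$ serves $\mathcal N(d,r)$ to accuracy $\epsilon$.*

*(iii) With $L=1+(\epsilon\|S\|+\|g\|_*)/r$, it performs $O\big(N^4\log\frac{NLM}{\tau\epsilon}\big)$ ellipsoid iterations. Each uses $O(N)$ projections and a number of real operations polynomial in $N$.*

**Proof:** Replace $d$ by $(\epsilon A/r,\,b/r,\,c/r)$ and $M$ by $M/\epsilon$. This reduces the lemma to the case $r=\epsilon=1$. Put

$$N'=N(2N+1),\qquad \kappa=\frac{\tau}{(L+\sqrt N)(M+2)} .$$

On the space $R^{N'}$ of tuples $(\bar z,(w^v))$, let $\Phi$ be the maximum over $v\in V$ of the five functions

$$\|w^v-\bar z\|-1,\quad \|w^v\|-M,\quad \operatorname{dist}_2(w^v,K),\quad \operatorname{dist}_2(F_d(w^v)-v,\,K^*),\quad (g-v)^Tw^v .$$

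The function $\Phi$ is convex and $L$-Lipschitz in the Euclidean norm. Its value and a subgradient can be computed from $O(N)$ projections.

Under the hypothesis of (ii), take $\bar z=z^0$ and let $w^v\in B(z^0,1)$ solve $d[v]$. This tuple has $\Phi=0$ and Euclidean norm at most $M\sqrt{N'}$. So the set $\{\Phi\le\kappa\}$ contains a Euclidean ball of radius $\kappa/L$, and that ball lies within distance $M\sqrt{N'}+1$ of the origin.

By the usual volume argument [11], the ellipsoid algorithm then finds a point with $\Phi\le\kappa$ within

$$O\Big((N')^2\log\frac{L(M\sqrt{N'}+1)}{\kappa}\Big)$$

iterations. The procedure reports failure if it has found none by that time. This proves (ii) and (iii).

Given a point with $\Phi\le\kappa$, set

$$\hat w^v=\Pi_K(w^v),\qquad s^v=\Pi_{K^*}(F_d(w^v)-v),\qquad f^v=F_d(\hat w^v)-v-s^v .$$

Then $\|\hat w^v-\bar z\|\le1+2\kappa\le1+\tau$ and $\|\hat w^v\|\le M+2\kappa\le(1+\tau)M$. Moreover,

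$$\|f^v\|_*\le(\|S\|+\sqrt N)\,\kappa\le\tau,$$

$$(s^v)^T\hat w^v=(g-v)^T\hat w^v-(f^v)^T\hat w^v\le(1+L)\kappa+(L+\sqrt N)(M+1)\kappa\le\tau .$$

So the pairs $(\hat w^v,s^v)$ form the certificate required in (i). ∎

## 5 Synthesis of Results

We now assemble the preceding results for three cases: linear programs, arbitrary cones with $A$ known exactly, and arbitrary cones with all data approximate. The standard norms are used throughout. The proofs follow the three statements.

### 5.1 Case 1: Linear programs

**Theorem 5.1** *Let the cones be products of copies of $\{0\}$, $R_+$ and $R$, and let the input be rational. Fix rational numbers $\lambda,\mu\ge1$.*

*(i) If $(\lambda-1)(\mu-1)\ge2$, there is a polynomial-time $(\lambda,\mu)$-algorithm.*

*(ii) If $(\lambda-1)(\mu-1)<2$, there is none unless P = NP, even for programs in the form $Ax=b$, $x\ge0$.*

### 5.2 Case 2: Arbitrary cones, with $A$ exact

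**Theorem 5.2** *Fix $\lambda,\mu>1$ with $(\lambda-1)(\mu-1)>2$. For arbitrary closed convex cones given by projection oracles, there is a $(\lambda,\mu)$-algorithm that performs*

$$O\Big(N^4\log\Big[N\Big(2+\frac{\|g\|_*}{\delta}\Big)\Big(2+\frac{\epsilon\|S\|}{\delta}\Big)\Big]\Big)\tag{5.1}$$

*iterations of the kind described in Lemma 4.2. The implied constant depends only on $\lambda$ and $\mu$. Whenever the algorithm returns $\bar z$, the ball $B(\bar z,\lambda\epsilon)$ encloses $\mathcal N(d,\delta)$.*

The algorithm therefore proves more than Definition 1.2 asks. It establishes attainment and a zero duality gap for every instance compatible with the data, and it locates all of their solutions.

**Remark 5.1** Suppose instead that each entry of $(b,c)$ is known to within a common tolerance. A cube of half-width $\delta$ lies between the $L_1$ balls of radii $\delta$ and $N\delta$. So $\log_2(\mu N)$ additional bits per entry give the same accuracy factor $\lambda$, relative to the ideal procedure for cubes.

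### 5.3 Case 3: Arbitrary cones, with all data approximate

**Theorem 5.3** *Fix $\lambda,\mu>1$ with $(\lambda-1)(\mu-1)>2$. For arbitrary closed convex cones given by projection oracles, there is an algorithm with input $(d,\delta,\epsilon)$ that has the following properties.*

*(i) It either declines or returns $\bar z$ such that $B(\bar z,\lambda\epsilon)$ encloses $\mathcal N^+(d,\delta)$.*

*(ii) Let $d^*\in\mathcal N^+(d,\delta)$ be the true instance, and suppose that $z^*$ serves $\mathcal N^+(d^*,\delta^*)$ to accuracy $\epsilon$. Then the algorithm does not decline if*

$$\delta\le\frac{\delta^*}{1+\mu\,(1+2\|z^*\|+2\epsilon)} .$$

*(iii) Its number of iterations is at most $O(\log(2+\|g\|_*/\delta))$ times the bound (5.1).*

For $\epsilon\le1$, the algorithm thus needs only $\log_2(1+\|z^*\|)+O(1)$ more bits of data than the ideal procedure. It needs no knowledge of $z^*$ or $\delta^*$.

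**Proof of Theorem 5.1:** For (i), note that $\mu>1$ and $\lambda\ge(\mu+1)/(\mu-1)$. The program $P_\pi(d,\mu\delta)$ is a linear program of polynomial size. Solve it, return $\bar z$ if its optimal value is at most $\epsilon$, and decline otherwise. Both requirements of Definition 1.2 follow from Theorem 3.1 with $\theta=1/\mu$.

For (ii), run a $(\lambda,\mu)$-algorithm on the instance of Theorem 3.4. It must answer when the formula is unsatisfiable, because $\mathcal N(d,\mu\delta)\subset\mathcal N^+(d,\mu\delta)$. It must decline when the formula is satisfiable, because no correct answer exists. It therefore decides satisfiability. ∎

**Proof of Theorem 5.2:** Since $\lambda>(\mu+1)/(\mu-1)$, we can fix $\tau\in(0,1)$ so small that $\theta=(1+\tau)/\mu$ satisfies

$$\theta+\tau<1,\qquad (1+\tau)\,\frac{1+\theta+2\tau}{1-\theta-\tau}\le\lambda. \tag{5.2}$$

Run the procedure of Lemma 4.2 with $r=\mu\delta$ and $M=\epsilon(2+\|g\|_*/r)$. Return the center of the certificate if one is found, and decline otherwise.

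Any answer gives the claimed enclosure, by Theorem 3.2 and (5.2). If some $z^0$ serves $\mathcal N(d,\mu\delta)$ to accuracy $\epsilon$, then $\|z^0\|+\epsilon\le M$ by Lemma 4.1, so the procedure does not fail. The count (5.1) follows from Lemma 4.2(iii). ∎

**Proof of Theorem 5.3:** Choose $\tau$ and $\theta$ as in (5.2). For each $M=\epsilon,2\epsilon,4\epsilon,\dots$ not exceeding $2\epsilon(2+\|g\|_*/\delta)$, run the procedure of Lemma 4.2 with $r=\mu\delta(1+M)$. Return the center of the first certificate found, and decline if there is none. Since $r\ge\delta$ in every run, (iii) follows.

Any certificate that is found satisfies

$$\delta\big(1+\max_v\|w^v\|\big)\le(1+\tau)\,\delta\,(1+M)=\theta r .$$

Theorem 3.2 and (5.2) then give (i).

For (ii), let $M$ be the least number of the form $2^j\epsilon$, $j\ge0$, that is at least $\|z^*\|+\epsilon$. Then $M\le2(\|z^*\|+\epsilon)$, so the corresponding $r$ satisfies $\delta+r\le\delta^*$. Consequently $\mathcal N(d,r)\subset\mathcal N^+(d^*,\delta^*)$, and $z^*$ serves $\mathcal N(d,r)$ to accuracy $\epsilon$.

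Lemma 4.1 now gives $M\le2\epsilon(2+\|g\|_*/\delta)$, so this value of $M$ is on the algorithm's list. By Lemma 4.2(ii), the run with this value succeeds. ∎

## APPENDIX

We collect here the two facts about polytopes used in the proof of Theorem 3.4.

### 1. Polytopes that contain a 0–1 vector or only flat vectors

**Proposition A.1** *Fix $\gamma\in(0,1)$. From a Boolean formula one can compute, in polynomial time, a positive integer $\ell$ and rational inequalities describing a nonempty polytope $Q\subset[0,1]^k$, such that:*

*(i) if the formula is satisfiable, $Q$ contains a 0–1 vector with exactly $\ell$ ones;*

*(ii) if it is not, $\sum_i\xi_i^2\le\gamma\ell$ for all $\xi\in Q$.*

Hardness results of this type for maximizing a quadratic function over a polytope are due to Bellare and Rogaway [3] and Brieden [5]. We include a proof because we need this particular form.

**Proof:** We use Feige's form of the PCP theorem [8]. There are a constant $\gamma_0\in(0,1)$ and a polynomial-time reduction from satisfiability to formulas in which every clause has three distinct variables and every variable occurs in five clauses. Satisfiable formulas remain satisfiable. Unsatisfiable formulas are mapped to formulas in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

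Let the resulting formula have $n_0$ variables, and hence $5n_0/3$ clauses. Let $Q_1\subset[0,1]^{2n_0}$ have one coordinate for each literal. We require that complementary literals sum to 1, and that the literals of each clause sum to at least 1. The vector with all entries $1/2$ lies in $Q_1$. A satisfying assignment gives a 0–1 vector in $Q_1$ with $n_0$ ones.

Suppose that the formula is unsatisfiable, and let $\xi\in Q_1$. Let $t_j\le1/2$ be the smaller of the two coordinates belonging to variable $j$, and make the corresponding literal false. In each violated clause, the three values $t_j$ sum to at least 1. Hence $5\sum_jt_j\ge5\gamma_0n_0/3$. Since $t^2+(1-t)^2\le1-t$ on $[0,1/2]$,

$$\|\xi\|_2^2\le(1-\gamma_0/3)\,n_0. \tag{A.1}$$

Given $Q_j$, let $Q_{j+1}$ consist of the matrices whose $i$-th row lies in $\xi_iQ_1$ for every $i$, for some $\xi\in Q_j$. The number $\xi_i$ equals the $i$-th row sum divided by $n_0$, so these are explicit linear conditions on the matrix. The polytope $Q_{j+1}$ is nonempty, and its entries lie in $[0,1]$.

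In the satisfiable case, induction gives a 0–1 point of $Q_j$ with $n_0^j$ ones. In the unsatisfiable case, (A.1) applied row by row shows that all points of $Q_j$ have squared Euclidean norm at most $(1-\gamma_0/3)^jn_0^j$.

Take a constant $j$ with $(1-\gamma_0/3)^j\le\gamma$, and set $Q=Q_j$ and $\ell=n_0^j$. The description of $Q$ has polynomial size. ∎

### 2. A bound on the distance to a polyhedron

**Proposition A.2** *Given rational $G$ and $f$ with $\mathcal P=\{p\mid Gp\le f\}\ne\emptyset$, one can compute in polynomial time a positive integer $H$ such that, for all $p$,*

$$\operatorname{dist}_\infty(p,\mathcal P)\le H\,\|(Gp-f)_+\|_\infty .$$

This is Hoffman's error bound, in the form given by [19, Theorem 10.5] with a zero objective. It suffices that $H$ be at least the number of columns of $G$ times a bound on the entries of the inverses of the nonsingular submatrices of $G$. Cramer's rule and Hadamard's inequality give such a bound with polynomially many digits.
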